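\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\title{How Many Description Length Scores Are Needed for Aggregation and Discretization of Attributes of Bayesian Networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The minimum description length score of Friedman and Goldszmidt decides which values of an attribute of a Bayesian network should be merged. Corcoran, Tran and Levine showed that, for large samples of ideal ``exploded'' data, the best of the $2^{N-1}$ discretizations of $N$ values can be found from $N$ scores. We determine how far this can be improved by strategies that see the data only through exact scores. Consider a two-node network with $N\ge3$, with no restriction on the sample size or on the number of values of the child. The worst-case number of scores needed by a deterministic adaptive strategy is exactly $N$ for exploded data and exactly $N(N-1)/2$ for general data. It is exactly $2^N-N-1$ for general data if arbitrary sets of values may be merged. For large $N$, an explicit example with fewer than $8N$ child values and $O(N^4\log^3N)$ observations forces even randomized strategies to compute $\Omega(N^2)$ scores.
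\end{abstract}

\noindent{\small Keywords: Bayesian networks, discretization, minimum description length, query complexity}

\section{Introduction}

A Bayesian network describes a joint distribution by a directed acyclic graph and a conditional distribution at each node. Many methods for learning one require every attribute to have few values, so values must first be merged. We speak of \emph{discretization} when intervals of ordered values are merged, and of \emph{aggregation} when any sets of values may be merged. Friedman and Goldszmidt \cite{fg} assign a description length to each discretization and choose the shortest.

Corcoran, Tran and Levine \cite{ctl} measure the cost of this choice by the number of scores computed. For an attribute with $N$ values, their top-down strategy computes $N$ scores. They show that it finds the minimum for large samples of ``exploded'' data, in which the values to be merged have identical empirical conditional distributions. This leaves two questions. Can exploded data be handled with fewer scores? Can some strategy handle all data with a linear number of scores?

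One might hope so, because scores are far from independent. For an example, let $N=4$, mark thresholds by bars, and let $F$ be the information term of the score. Every data set satisfies
$$
F(1|2|3|4)-F(12|3|4)=F(1|2|34)-F(12|34)\ \ge\ 0 .
$$
A strategy can therefore infer some scores from linear identities and bound others by information inequalities. Moreover, each value of $F$ is the logarithm of a rational number, whose prime factors might reveal many counts at once.

In this paper we show that, in the worst case, the linear identities are the only help on general data, and that not one score can be saved on exploded data. Table~\ref{t:main} gives the counts. These exact results use large data sets, so we also give a small explicit example on which quadratically many scores are needed, even with randomization. All of our bounds concern strategies that learn about the counts only through scores.

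\begin{table}[ht]
\caption{Worst-Case Number of Exact Scores for Deterministic Strategies ($N\ge3$; One Child; Sample Size and Number of Child Values Unrestricted)}
\label{t:main}
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|}\hline
Problem & Necessary and sufficient\\ \hline
Discretization, large samples of exploded data & $N$\\
Discretization, general data & $\binom N2$\\
Joint discretization of $d$ parents, general data & $\big(\binom N2+1\big)^d-1$\\
Aggregation, general data & $2^N-N-1$\\ \hline
\end{tabular}
\end{center}
\end{table}

The upper bounds are known or elementary. Chen, Wheeler and Kochenderfer \cite{cwk} minimize the score for one node by dynamic programming over the costs of all intervals. For the related problem of channel quantization, Kurkoski and Yagi \cite{ky} use the same method, and He, Cai, Song and Mei \cite{hcsm} accelerate it when the costs satisfy a quadrangle inequality. Maximizing information over aggregations into two blocks is NP-hard \cite{lmp}. We know of no earlier lower bound on the number of evaluations of the Friedman--Goldszmidt score.

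Two of our adversary arguments are borrowed. Perturbing an objective in a direction that the queries cannot see is the method of Graur, Pollner, Ramaswamy and Weinberg \cite{gprw} for submodular minimization. Hiding one valuable block is the argument of Sandholm et al.\ \cite{slast} for coalition structures. In those settings the adversary may choose the weights freely. Here they must be mutual informations of integer counts, they must agree exactly on every query, and on general data they must nearly cancel the description length penalty. The construction of such data is our contribution.

\section{Description Length Scores and Search Strategies}

We write $\log$ for the base $2$ logarithm, $\varphi(x)=x\log x$ with $\varphi(0)=0$, and $[N]=\{1,\dots,N\}$. Until Section~\ref{s:larger} the network is $X_1\to X_2$, where $X_1$ has $N\ge3$ values ($m_1$ in \cite{ctl}) and $X_2$ has $c$ values. A \emph{data set} is an $N\times c$ table $T$ of counts $n_{iy}$ with total $m$ and no zero row or column. For $B\subseteq[N]$, put $n_{By}=\sum_{i\in B}n_{iy}$ and $n_B=\sum_yn_{By}$.

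A \emph{policy} $\pi$ is a partition of $[N]$ into $k=k(\pi)$ blocks. The policy with one block is $\pi_0$. The \emph{information term} is $m$ times the empirical mutual information between $X_2$ and the block containing $X_1$:
\begin{align}
F_T(\pi)&=\sum_y\sum_{B\in\pi}n_{By}\log\frac{n_{By}/n_{[N]y}}{n_B/m}\label{e:col}\\
&=\sum_{B\in\pi}\gamma_T(B)-\gamma_T([N]),\qquad \gamma_T(B)=\sum_y\varphi(n_{By})-\varphi(n_B).\label{e:block}
\end{align}
Each column contributes a nonnegative amount to (\ref{e:col}), namely a multiple of a Kullback--Leibler divergence.

We use the same formulas for nonnegative rational tables with positive row sums, discarding any zero columns. Scaling a table scales $F_T$ by the same factor. A column proportional to the vector of row sums is \emph{neutral}. Appending one changes neither $F_T$ nor which rows are proportional.

The local description length score of \cite{fg,ctl} is
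\begin{equation}\label{e:dl}
DL_T(\pi)=a(\pi)+\tfrac12(ck-1)\log m-F_T(\pi).
\end{equation}
For discretizations, $a(\pi)=(N-1)H\big(\frac{k-1}{N-1}\big)+\log k$, where $H$ is the binary entropy. For other families of policies, $a$ may be any known function of $\pi$ and $m$ that is $O(\log m)$. We call the first two terms of (\ref{e:dl}) the \emph{leading terms}.

\subsection*{Search Strategies}

A \emph{strategy} is told $N$, $c$ and $m$. It adaptively requests the exact scores of permitted policies, and must output a permitted policy of least score. All other computation is free. Since the leading terms are known, requesting $DL_T(\pi)$ is the same as requesting $F_T(\pi)$.

\subsection*{Exploded Data}

Threshold $i$ separates the values $i$ and $i+1$. It is \emph{superfluous} if rows $i$ and $i+1$ are proportional. The \emph{correct discretization} omits exactly the superfluous thresholds. The top-down strategy of \cite{ctl} scores the finest discretization and the $N-1$ discretizations that omit one threshold. It then drops each threshold whose omission did not raise the score.

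Call a data set \emph{ideal} if the correct discretization is the only minimizer of (\ref{e:dl}) and the top-down strategy returns it. The result of \cite{ctl} is that all sufficiently large multiples of a data set are ideal. Indeed, by the log-sum inequality, $F_T$ is maximal exactly at the discretizations that omit only superfluous thresholds. Any loss of information grows linearly with the multiple, while the leading terms grow logarithmically and are eventually strictly increasing in $k$.

\subsection*{Linear Identities Among Scores}

Let $\cP$ be a family of permitted policies, containing $\pi_0$ and at least one other. For each block $B$ occurring in $\cP$, let $1_B(\pi)$ be $1$ if $B\in\pi$ and $0$ otherwise. Define
$$
V=\operatorname{span}_{\R}\{1_B:B\ne[N]\},\qquad D(\cP)=\dim V .
$$
The sum of $1_B$ over all $B\neq[N]$ containing the value $1$ is the indicator of $\pi\ne\pi_0$. It follows that $k-1\in V$ and, by (\ref{e:block}), that $F_T\in V$.

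The span $\overline V$ of all the $1_B$, including $1_{[N]}$, has dimension $D(\cP)+1$. By triangularity, it is also spanned by the functions $\sum_{B\supseteq A}1_B$, where $A$ ranges over the occurring blocks. Such a function indicates that $A$ lies within one block, so it is the constant $1$ if $|A|=1$. For discretizations and for aggregations, the constant and the functions with $|A|\ge2$ are linearly independent. To see this, evaluate a vanishing combination at the finest policy, and then at the policies that merge only $A$, in order of increasing $|A|$. Hence
\begin{equation}\label{e:dim}
D(\text{discretizations})=\binom N2,\qquad D(\text{aggregations})=2^N-N-1 .
\end{equation}

\section{The Cost of Minimizing the Local Description Length Score}

Our first claim is that the top-down strategy is optimal in its own setting.

\begin{theorem}\label{t:ideal}
Let $N\ge3$.
\begin{enumerate}
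\item[(a)] Every deterministic strategy that finds the best discretization for all ideal data sets, with $c$ and $m$ unrestricted, requests at least $N$ scores on one of them.
\item[(b)] Suppose that the reported scores may carry arbitrary errors of at most a fixed $\eta>0$. There is a finite collection of ideal data sets with $c=2$ on which the top-down strategy always succeeds, and on which any deterministic strategy that always succeeds needs at least $N-1$ scores in the worst case.
\end{enumerate}
\end{theorem}

The second gives the exact cost once the data need not be ideal.

\begin{theorem}\label{t:general}
Let $\cP$ be as above, and let $c$ and $m$ be unrestricted.
\begin{enumerate}
\item[(a)] The least worst-case number of scores with which a deterministic strategy minimizes (\ref{e:dl}) over $\cP$ for all data sets is exactly $D(\cP)$.
\item[(b)] Suppose that some value lies in $M$ of the occurring blocks other than $[N]$. A randomized strategy that requests at most $q$ scores succeeds with probability at most $(q+1)/M$ on some data set. For aggregation, $M=2^{N-1}-1$.
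\end{enumerate}
\end{theorem}

The third shows that quadratic growth already occurs for data of polynomial size.

\begin{theorem}\label{t:small}
For all large $N$ there is an explicit collection of data sets with $c<8N$ and $m=O(N^4\log^3N)$ with the following property. Any randomized strategy that requests at most $q$ scores finds a best discretization with probability at most $(q+1)/\lfloor(N-1)^2/4\rfloor$ on one of them.
\end{theorem}

\subsection{A Closer Look at Exact Values of Information Terms}

We first set up a way of assembling tables under which information terms add. Fix positive integer weights $w_1,\dots,w_N$, and let $w(B)=\sum_{i\in B}w_i$. A \emph{profile} is a vector $u\in\Q_{\ge0}^N$, and it stands for the column $(w_iu_i)_i$. Put
$$
u_B=\frac1{w(B)}\sum_{i\in B}w_iu_i,\qquad
J_u(\pi)=\sum_{B\in\pi}w(B)\varphi(u_B)-w([N])\varphi(u_{[N]}).
$$
Then $J_u\in V$, and $J_{tu}=tJ_u$ for $t\ge0$.

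A finite list $A$ of profiles is \emph{balanced} if its sum is a multiple of $\one=(1,\dots,1)$. The row sums of its table are then proportional to $w$, so (\ref{e:col}) gives $F_A=\sum_{u\in A}J_u$. Writing $A+A'$ for the concatenation of two balanced lists, we have
$$
F_{A+A'}=F_A+F_{A'} .
$$

Let $\Lambda$ be the rational span of the logarithms of the primes. It contains $\Q$, since $\log2=1$, and it contains $\gamma_T(B)$ for every rational table $T$. The next lemma uses mixed differences to separate functions of different linear forms, a classical device (see \cite{ds}).

\begin{lemma}\label{l:diff}
Let $E$ be a subspace of $\Q^N$ containing $\one$. Let $B\ne[N]$ be an occurring block such that, on $E$, the linear form $u_B$ differs from $u_{B'}$ for every other occurring block $B'$. Then for each $\theta\in\Lambda$ there are balanced lists $A,A'$ of profiles in $E$ with
$$
F_{A'}-F_A=\theta\,1_B .
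$$
\end{lemma}

\begin{proof}
Call $\tau$ attainable if there is a finitely supported rational-valued function $\nu$ on the profiles in $E$ with
$$
\sum_u\nu(u)u=0,\qquad \sum_u\nu(u)\varphi(u_{B'})=0\quad(B'\ne B),\qquad \sum_u\nu(u)\varphi(u_B)=\tau .
$$
The attainable numbers form a vector space over $\Q$. We show that it contains $\Lambda$.

The forms $u_B$ and $u_{B'}$ are distinct on $E$ and both equal $1$ at $\one$, so they are linearly independent on $E$. For each $B'\ne B$, choose $h\in E$ with $h_B=1$ and $h_{B'}=0$. Compose the operators $\Delta_hG(u)=G(u+h)-G(u)$ for all these $h$ and for $h=\one$. There are $r\ge2$ factors, since $B'=[N]$ occurs. Evaluate the result at $x\one$, where $x$ is an integer so large that only positive vectors appear. This functional annihilates linear maps and each $\varphi(u_{B'})$. On $\varphi(u_B)$ it gives the $r$th forward difference $\Delta^r\varphi(x)$, which is therefore attainable.

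The functionals $f\mapsto\Delta^rf(x)$ span all rational functionals on an interval of integers that annihilate the polynomials of degree less than $r$. So every divided difference of $\varphi$ at $r+1$ large distinct integers is attainable. If these nodes are powers of $2$, the divided difference is rational. It is nonzero because $\varphi^{(r)}$ has no zero. If one node is instead $2^jp$, with $p$ an odd prime, it is a rational number plus a nonzero rational multiple of $\log p$. Thus all of $\Lambda$ is attainable.

Choose $\nu$ for $\tau=\theta/w(B)$, so that $\sum_u\nu(u)J_u=\theta1_B$. Put $|\nu(u)|u$ into $A'$ when $\nu(u)>0$, and into $A$ when $\nu(u)<0$. Both lists have the same sum $\sigma\in E$. Appending $L\one-\sigma$ to both, for a large integer $L$, balances them.
\end{proof}

At one point we will need to produce a value exactly, without taking a difference.

\begin{lemma}\label{l:pos}
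Let $w=(N-1,1,\dots,1)$ and let $\theta\in\Lambda$ be positive. There is a balanced list $A$, all of whose profiles have $u_2=\dots=u_N$, such that $F_A(\pi)=\theta$ whenever $\{1\}\in\pi$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of numbers that arise in this way. It is closed under sums and positive rational multiples. For rationals $0<h\le x$, the profiles
$$
(x+h,x-h,\dots,x-h)\quad\text{and}\quad(x-h,x+h,\dots,x+h)
$$
form a balanced list with value $2(N-1)[\varphi(x+h)+\varphi(x-h)-2\varphi(x)]$. Hence $\Gamma$ contains all these second differences. The case $x=h=1$ shows that it contains the positive rationals.

Let $r\in(1,2)$ be rational, and take a grid $x_j=1+j/n$, $0\le j\le n$, containing $r$. The numbers $f_j=2(x_j-1)-\varphi(x_j)$ vanish at both ends, so
$$
f_j=\sum_{l=1}^{n-1}\frac{\min(j,l)\,(n-\max(j,l))}{n}\,(2f_l-f_{l-1}-f_{l+1}).
$$
Each last factor is a second difference of $\varphi$. Therefore $2(r-1)-r\log r\in\Gamma$. Dividing by $r$ and adding $(2-r)/r$ gives $\log(2/r)\in\Gamma$. After adding integers, we get $\log x\in\Gamma$ for every rational $x>1$. Every positive element of $\Lambda$ is a positive rational multiple of such a logarithm.
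\end{proof}

\subsection{The Ideal Situation}

\begin{proof}[Proof of Theorem~\ref{t:ideal}(a)]
We construct one rational table $T$ with no superfluous threshold. For every set $Q$ of at most $N-1$ discretizations, we also construct a rational table $T_Q$ that has a superfluous threshold and satisfies
\begin{equation}\label{e:agree}
F_{T_Q}=F_T\quad\text{on }Q .
\end{equation}

This is enough. Append neutral columns so that these finitely many tables have the same total and the same number of columns. Then multiply them by a common large integer, so that all become ideal data sets. A strategy that requests only the scores in $Q$ on $T$ behaves identically on $T_Q$, although the two have different correct discretizations.

\medskip\noindent\emph{Classifying the sets $Q$.}
Take $w=(N-1,1,\dots,1)$. For $2\le i\le N$, let
$$
E_i=\{u\in\Q^N:u_i=u_{i+1}=\dots=u_N\},
$$
and let $\cB_i$ be the set of intervals $B\ne[N]$ with $\min B<i$. Use $u_1,\dots,u_i$ as coordinates on $E_i$. If an interval $B$ begins at $j<i$, the first nonzero coefficient of $u_B$ is that of $u_j$, and it equals $w_j/w(B)$. This determines $B$. Every other interval gives the form $u_i$. So Lemma~\ref{l:diff} applies to $E_i$ and each $B\in\cB_i$.

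Let $r_i$ be the rank of the functions $1_B$, $B\in\cB_i$, restricted to $Q$. Then
$$
r_2\le r_3\le\dots\le r_N\le N-1 .
$$
If $r_i=r_{i+1}$ for some $2\le i\le N-1$, fix one such $i$ and call it the \emph{level} of $Q$. Otherwise $r_2\le1$. This means that all members of $Q$ other than $\pi_0$ have the same first block, and we call $Q$ \emph{exceptional}.

\medskip\noindent\emph{Building the table.}
Let $T_N$ be the balanced list of unit vectors $e_1,\dots,e_N$. We define $T_i$ from $T_{i+1}$ for $i=N-1,\dots,2$.

Obtain $T'_{i+1}$ from $T_{i+1}$ by replacing $u_i$ with $u_{i+1}$ in every profile. It is still balanced. The two tables differ only in row $i$. By (\ref{e:block}), $F_{T_{i+1}}-F_{T'_{i+1}}$ is therefore a combination, with coefficients in $\Lambda$, of functions $1_B$ with $B\neq[N]$ containing $1$ or $i$. All these blocks belong to $\cB_{i+1}$.

If $Q$ has level $i$, each of these functions agrees on $Q$ with a rational combination of the $1_B$ with $B\in\cB_i$. Applying Lemma~\ref{l:diff} to each term and concatenating, we obtain balanced lists $A_Q,A'_Q$ of profiles in $E_i$ such that
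\begin{equation}\label{e:swap}
F_{T_{i+1}+A_Q}=F_{T'_{i+1}+A'_Q}\quad\text{on }Q .
\end{equation}
Let $T_i$ be the concatenation of $T_{i+1}$ and the lists $A_Q$ for all $Q$ of level $i$.

Having reached $T_2$, let $T^\alpha$ be its table with the first row replaced by $\alpha$ times the second, where $\alpha$ is a positive integer. By (\ref{e:block}), the difference $F_{T^\alpha}(\pi)-F_{T_2}(\pi)$ is the same number $\theta\in\Lambda$ for all $\pi$ with $\{1\}\in\pi$. At the policy $1|2\cdots N$, the column $e_3$ of $T^\alpha$ contributes $\log(m/n_{\{2,\dots,N\}})$ to (\ref{e:col}). This tends to infinity with $\alpha$, and the other contributions are nonnegative. Fix $\alpha$ with $\theta>0$, let $A_*$ be the list given by Lemma~\ref{l:pos}, and set
$$
T=T_2+A_* .
$$
Since $T$ contains the unit vectors, it has no superfluous threshold.

\medskip\noindent\emph{The alternative tables.}
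Suppose that $Q$ has level $i$. Obtain $T_Q$ from $T$ by replacing the sublist $T_{i+1}+A_Q$ with $T'_{i+1}+A'_Q$. Then (\ref{e:swap}) gives (\ref{e:agree}). Every profile of $T_Q$ either belongs to $T'_{i+1}$ or lies in some $E_j$ with $j\le i$. In both cases $u_i=u_{i+1}$, so threshold $i$ is superfluous.

Suppose that $Q$ is exceptional and no member of $Q$ uses threshold $1$. Obtain $T_Q$ by replacing each of the first two rows of $T$ with their average. No block count of a member of $Q$ changes, and threshold $1$ becomes superfluous.

In the remaining case, every member of $Q$ other than $\pi_0$ has $\{1\}$ as a block. Take $T_Q=T^\alpha$, in which threshold $1$ is superfluous. At these policies $F_T=F_{T_2}+\theta=F_{T^\alpha}$, and at $\pi_0$ both terms vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ideal}(b)]
Fix $\xi\in[0,\infty)^{N-1}$ and let $R$ be a large even integer. Give row $i$ the sum $n_i=R^{8N-4i}$, with a proportion $p_i$ in the first of two columns. Take $p_1=1/2$, and let $p_{j+1}-p_j$ be $\sqrt{R\xi_j\ln2/(2n_{j+1})}$ rounded down to a multiple of $1/n_N$. For large $R$ this is a data set, and threshold $j$ is superfluous exactly when $\xi_j=0$.

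All the proportions are within $\delta=O(\sqrt{R/n_N})$ of $1/2$, and in this range $-H''=(4/\ln2)(1+O(\delta^2))$. So merging rows with sums $n,n'$ and proportions $p,p'$ lowers $F$ by
$$
\frac2{\ln2}\,\frac{nn'}{n+n'}\,(p-p')^2\,(1+O(\delta^2)).
$$
To reach a given discretization, remove thresholds from left to right. Removing threshold $j$ merges row $j+1$ with a row whose sum is at least $R^4n_{j+1}$ and whose proportion is $p_j+O(\sqrt{R/n_j})$. The loss is therefore $R\xi_j+O(1/R)$. Let $S(\pi)$ be the set of thresholds of $\pi$. Since $F(\pi_0)=0$,
$$
F(\pi)=R\sum_{j\in S(\pi)}\xi_j+O(1/R).
$$
Each threshold adds $\log m+O(1)=\Theta(\log R)$ to the leading terms. For large $R$ the data set is therefore ideal, and every top-down comparison has a margin greater than $2\eta$.

If $|Q|\le N-2$, some nonzero vector $z$ has $\sum_{j\in S(\pi)}z_j=0$ for all $\pi\in Q$. Move from $(1,\dots,1)$ along $z$ or $-z$ until a coordinate first vanishes, and call the result $\xi^Q$. Choose one $R$ that is large enough for $(1,\dots,1)$ and for all the $\xi^Q$. Answer every request as if $F(\pi)=R|S(\pi)|$. If the requests form the set $Q$, these answers are within $\eta$ of the truth for both $(1,\dots,1)$ and $\xi^Q$, whose correct discretizations differ.
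\end{proof}

\subsection{Cancelling the Leading Terms}

From now on $w=\one$, and $\cP$ is any permitted family. Lemma~\ref{l:diff} can move the scores in any rational direction of $V$. However, the columns it needs carry information of their own, which could settle the minimizer in advance. We must therefore embed them in a data set on which all policies nearly tie. The dominant leading term is linear in $k$, so we need information terms close to a multiple of $k-1$.

These come from the following identity. After size-biasing, it is a case of the formula for the expected logarithm of a noncentral chi-square variable \cite{lm}. We include a direct proof.

\begin{lemma}\label{l:poisson}
Let $U$ be the sum of a Poisson$(t)$ number of independent exponential variables of mean $1$. Then $1-e^{-t}\le\E[U\ln(U/t)]\le1$.
\end{lemma}

\begin{proof}
From $\E e^{-sU}=e^{-ts/(1+s)}$ we get $\E U=t$ and $\E[Ue^{-sU}]=t(1+s)^{-2}e^{-ts/(1+s)}$. For $U>0$,
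$$
\ln(U/t)=\int_0^\infty(e^{-st}-e^{-sU})\,\frac{ds}s .
$$
The integrand has constant sign in $s$, and $\E|U\ln(U/t)|<\infty$, so Fubini's theorem applies. Substituting $v=s/(1+s)$ in the second term gives
\begin{align*}
\E[U\ln(U/t)]&=t\lim_{\epsilon\to0}\left[\int_\epsilon^\infty e^{-tv}\frac{dv}v-\int_{\epsilon/(1+\epsilon)}^1e^{-tv}(1-v)\frac{dv}v\right]\\
&=1-e^{-t}+t\int_1^\infty e^{-tv}\frac{dv}v .
\end{align*}
The last term lies between $0$ and $e^{-t}$.
\end{proof}

What matters is that the error is smaller than every power of $1/t$. Let $Z$ be the space of vectors in $\R^N$ with zero sum, and write $u^\circ=u-u_{[N]}\one$. Let $K\subseteq Z\times V$ be the convex cone generated by the pairs $(u^\circ,J_u)$ over all profiles $u$.

\begin{proposition}\label{p:interior}
The point $(0,k-1)$ lies in the interior of $K$.
\end{proposition}

\begin{proof}
The vectors $u^\circ$ span $Z$. By Lemma~\ref{l:diff} with $E=\Q^N$, the span of $K$ also contains $(0,1_B)$ for each $B\ne[N]$. So $K$ spans $Z\times V$.

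If the claim fails, there is a nonzero linear functional $\psi$ with $\psi\ge0$ on $K$ and $\psi(0,k-1)\le0$. Define $G(u)=\psi(u^\circ,J_u)$ for all $u\in\R_{\ge0}^N$. This function is continuous, nonnegative, homogeneous of degree one and not identically zero. It is real analytic on the open orthant. Its Taylor series at $\one$ therefore has a first nonzero homogeneous term $G_r$, of some degree $r$, and $G_r\ge0$.

Let $U=(U_1,\dots,U_N)$ have independent coordinates distributed as in Lemma~\ref{l:poisson}. The sum $S_B=\sum_{i\in B}U_i$ has the same kind of distribution, with parameter $t|B|$. Also
$$
(\ln2)\,J_U(\pi)=\sum_{B\in\pi}S_B\ln\frac{S_B}{t|B|}-S_{[N]}\ln\frac{S_{[N]}}{tN}.
$$
Hence $(\ln2)\,\E J_U=k-1+O(e^{-t})$ as $t\to\infty$. Since $\E U^\circ=0$ and $\psi(0,k-1)\le 0$, we get $\E G(U)=O(e^{-t})$.

On the other hand, $(U-t\one)/\sqrt t$ converges in distribution to a nondegenerate Gaussian vector $\zeta$. Thus $t^{r/2-1}G(U)=t^{r/2}G(U/t)$ converges in distribution to $G_r(\zeta)$. By Fatou's lemma,
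$$
\liminf_{t\to\infty}\,t^{r/2-1}\,\E G(U)\ge\E G_r(\zeta)>0,
$$
which is a contradiction.
\end{proof}

In particular, there is a finite joint distribution, with $X_1$ uniform and positive mutual information, for which \emph{every} aggregation into $k$ blocks retains exactly the fraction $(k-1)/(N-1)$ of that information. We now pass to integer counts and restore the leading terms.

\begin{proposition}\label{p:realize}
Let $z_1,\dots,z_s$ be rational combinations of the functions $1_B$, $B\ne[N]$. There are $\rho>0$ and data sets $T_0,\dots,T_s$, all with the same $m$ and $c$, such that
$$
DL_{T_j}=DL_{T_0}-\rho z_j\quad(1\le j\le s),\qquad \max_{\cP}DL_{T_0}-\min_{\cP}DL_{T_0}<\rho .
$$
\end{proposition}

\begin{proof}
By Lemma~\ref{l:diff}, write $z_j=F_{A'_j}-F_{A_j}$ with balanced lists, and put $A=A_1+\dots+A_s$. By Proposition~\ref{p:interior}, for a large integer $L$ there is a finite representation
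$$
\big(0,\,L(k-1)-F_A\big)=\sum_u\alpha_u(u^\circ,J_u),\qquad\alpha_u>0 .
$$
The system $\sum_u\alpha_uu^\circ=0$ has rational coefficients, so its rational solutions are dense in its real solutions. For a nearby positive rational solution, the profiles $\alpha_uu$ form a balanced list $C$ with
$$
|F_{C+A}-L(k-1)|<1/4\quad\text{on }\cP .
$$
Let $R_0=C+A$, and obtain $R_j$ by replacing $A_j$ with $A'_j$. Then $F_{R_j}=F_{R_0}+z_j$ exactly.

Fix an integer $b$ larger than all the row sums of these tables. Let $\rho$ be a large multiple of all their denominators, and set
$$
m=Nb\rho,\qquad c=\lceil2L\rho/\log m\rceil .
$$
Multiply the table of $R_j$ by $\rho$. Then append constant columns of positive integers until there are $c$ columns and every row sum is $b\rho$. This is possible for large $\rho$, because $c\to\infty$ and $c=o(\rho)$, while the missing row sum is a fixed positive multiple of $\rho$. Call the result $T_j$.

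The new columns are neutral, so $DL_{T_j}=DL_{T_0}-\rho z_j$. Since $\frac12c\log m=L\rho+O(\log\rho)$, we have, up to a constant independent of the policy,
$$
DL_{T_0}=\rho\,\big[L(k-1)-F_{R_0}\big]+O(\log\rho).
$$
Its range therefore has length at most $\rho/2+o(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:general}]
If $z_j$ is integer valued in Proposition~\ref{p:realize}, then every minimizer of $DL_{T_j}$ maximizes $z_j$. We use this in both parts.

(a) Some $D(\cP)$ point evaluations form a basis of the dual of $V$. Their values determine $F_T$, and hence every score. This proves the upper bound.

For each $Q\subseteq\cP$ with $|Q|<D(\cP)$, choose an integer combination $z_Q$ of the $1_B$, $B\neq[N]$, that vanishes on $Q$ but not on all of $\cP$. It is not constant, since $z_Q(\pi_0)=0$. Apply Proposition~\ref{p:realize} to the list of all the functions $z_Q$ and $-z_Q$. Suppose that a strategy's requests on $T_0$ form such a set $Q$. It then receives the same answers, and gives the same output, on the data sets for $z_Q$ and $-z_Q$. That output cannot both maximize and minimize $z_Q$.

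(b) Apply Proposition~\ref{p:realize} to the functions $1_B$ for the $M$ given blocks, and call the resulting data sets $T_B$. Every minimizer for $T_B$ has $B$ as a block. Fix the random choices of the strategy and run it on $T_0$. Each policy contains at most one of the $M$ blocks, so the requests and the output together contain at most $q+1$ of them. For every other $B$, the run on $T_B$ is identical and fails. Averaging over $B$ and the random choices proves the claim.
\end{proof}

\subsection{An Example with a Small Sample}

\begin{proof}[Proof of Theorem~\ref{t:small}]
Let $r$ be the power of $2$ with $2N\le r<4N$, and put $c=2r$. Let $h_0,\dots,h_N$ be distinct nonconstant rows of the Sylvester--Hadamard matrix of order $r$. They are pairwise orthogonal $\pm1$ vectors with zero sum. The vectors
$$
v_i=(h_i-h_{i-1},\ h_i+h_{i-1})\in\mathbb Z^{c},\qquad1\le i\le N,
$$
are then pairwise orthogonal, with zero sum and squared length $4r$.

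Put $s=\lceil N\log^2N\rceil$, and let $t$ be the least integer greater than $2s$ with $2s^2/(t-2s)\le\ln(Nct)$. Then $t=\Theta(N^2\log^3N)$. Let $T_0$ have entries
$$
n_{iy}=t+s\,v_i(y).
$$
Its total is $m=Nct=\Theta(N^4\log^3N)$. Write
$$
\lambda=r\log m,\qquad W(B)=\sum_yn_{By}\log\frac{n_{By}}{t|B|}.
$$
For any table with $c$ columns and all row sums equal to $ct$, formula (\ref{e:dl}) becomes
\begin{equation}\label{e:had}
DL(\pi)=C_0+a(\pi)+\sum_{B\in\pi}\big(\lambda-W(B)\big),\qquad C_0=W([N])-\tfrac12\log m .
\end{equation}

In $T_0$, the deviations $n_{By}-t|B|$ have sum zero, sum of squares $4rs^2|B|$, and absolute values at most $2s|B|$. Taylor's theorem gives
$$
\frac{2rs^2}{(t+2s)\ln2}\le W(B)\le\frac{2rs^2}{(t-2s)\ln2}.
$$
By the choice of $t$, the upper bound is at most $\lambda$. By the minimality of $t$, the lower bound is $(1-O(s/t))\lambda$. Since $s/t=o(1/N)$, we have
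\begin{equation}\label{e:flat}
0\le\lambda-W(B)=o(\lambda/N)
\end{equation}
uniformly in $B$.

Now let $\mu=\lfloor(N-1)/2\rfloor$ and $1\le i\le\mu<j\le N-1$. Define $T_{ij}$ in the same way as $T_0$, except that $h_j$ is replaced by $-h_i$ in the first $r$ columns. The row sums do not change.

In those columns, the deviation of the interval $\{x+1,\dots,x'\}$ is $s(h_{x'}-h_x)$. Unless $(x,x')=(i,j)$, the two vectors in this difference are orthogonal $\pm1$ vectors with zero sum, both before and after the replacement. The deviations $-2s,0,2s$ then have frequencies $\frac14,\frac12,\frac14$ in both tables. So $W$ is unchanged, exactly, on every interval except $B_{ij}=\{i+1,\dots,j\}$. In particular, $C_0$ is unchanged.

On $B_{ij}$ the frequencies become $\frac12,0,\frac12$. With $\ell=j-i$, and using the convexity of $\varphi''$, we see that $W(B_{ij})$ rises by
$$
\frac r4\big[\varphi(t\ell+2s)+\varphi(t\ell-2s)-2\varphi(t\ell)\big]\ge\frac{rs^2}{t\ell\ln2}\ge(1-o(1))\frac{\lambda}{2N}.
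$$
For large $N$ we have $\lambda/(2N)\ge\log m\ge4\log N$. The discretization with thresholds $i$ and $j$ has $a(\pi)=2\log N+O(1)$. By (\ref{e:had}) and (\ref{e:flat}), its score on $T_{ij}$ is less than $C_0$. Every discretization without the block $B_{ij}$ has the same score as on $T_0$, which is at least $C_0$.

Thus every minimizer for $T_{ij}$ contains $B_{ij}$. There are $\lfloor(N-1)^2/4\rfloor$ such blocks, and all contain the value $\mu+1$. The averaging argument for Theorem~\ref{t:general}(b) completes the proof.
\end{proof}

The same proof applies to strategies that may also request the cost $W(B)$ of a single interval, as dynamic programs do.

\subsection{Larger Networks}\label{s:larger}

\subsubsection*{Several Nodes to Be Discretized}

Let the network consist of parentless nodes $X_1,\dots,X_d$, with $N_1,\dots,N_d\ge3$ values, and one common child with $c$ values. A request now specifies a discretization $\pi_j$, with $k_j$ blocks, for each parent. Index the rows of the table by the parent configurations. The request induces a product partition $\pi$ with $k=\prod_jk_j$ blocks. The policy-dependent part of the description length is
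$$
\sum_j\big[a(\pi_j)+\tfrac12(k_j-1)\log m\big]+\tfrac12(c-1)k\log m-F_T(\pi).
$$
This has the form (\ref{e:dl}), with a first term that is $O(\log m)$, so Theorem~\ref{t:general} applies. The indicator of a product block is the product of the indicators of its factors. Hence $\overline V$ is the tensor product of the spaces for the individual parents. By (\ref{e:dim}), the exact worst-case number of scores for deterministic strategies is
$$
\prod_{j=1}^d\left(\binom{N_j}2+1\right)-1 .
$$

\subsubsection*{One Node in an Arbitrary Graph}

The deterministic lower bounds $N$ and $\binom N2$ hold for the local score of \cite{fg,ctl} in every fixed graph in which $X_1$ has a neighbor, provided that the sample size and the numbers of values of the other nodes are unrestricted.

Let one neighbor play the role of $X_2$, and make the other $n-2$ nodes binary. Repeat each observation of $T$ once for every setting of those nodes, so that the sample size is $m'=2^{n-2}m$. The information terms of the local score then sum to $2^{n-2}F_T$. Up to a constant independent of the policy, the leading terms are
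$$
a(\pi)+\tfrac12(\kappa c+\kappa')k\log m',
$$
where $\kappa\ge1$ and $\kappa'$ depend only on the graph. The proof of Theorem~\ref{t:ideal}(a) is unchanged. In Proposition~\ref{p:realize}, take $c=\lceil2^{n-1}L\rho/(\kappa\log m')\rceil$, and its conclusion holds with $2^{n-2}\rho$ in place of $\rho$.

In any graph the information terms are a constant plus a sum over blocks, so they lie in $\overline V$. Thus $\binom N2+1$ scores always suffice, and the lower bound for general data is within one of the truth.

\section{Conclusions}

Among deterministic strategies that work through scores, the top-down strategy of \cite{ctl} is optimal in the worst case on exploded data. Its linear cost does not extend to general data, where a deterministic strategy needs as many scores to find the best policy as to reconstruct the score of every policy. Randomization does not reduce the quadratic order for discretization or the exponential order for aggregation.

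These are worst-case bounds on the number of scores. They do not bound the running time of algorithms that inspect the counts directly, and they do not describe typical random samples.

The exact counts also allow the child to have many values. For a binary child we have proved only the bound $N-1$ of Theorem~\ref{t:ideal}(b), which assumes that scores carry small errors. The quadratic bound of Theorem~\ref{t:small} uses on the order of $N$ child values. We leave open whether $O(cN)$ exact scores suffice for general data when $c$ is much smaller than $N$.

\begin{thebibliography}{99}

\bibitem{cwk} Y.-C. Chen, T.A. Wheeler and M.J. Kochenderfer. Learning discrete Bayesian networks from continuous data. \emph{Journal of Artificial Intelligence Research}, 59, 2017.

\bibitem{ctl} J.N. Corcoran, D. Tran and N.D. Levine. An efficient search strategy for aggregation and discretization of attributes of Bayesian networks using minimum description length. arXiv:1404.0752, 2014.

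\bibitem{ds} P. Diaconis and M. Shahshahani. On nonlinear functions of linear combinations. \emph{SIAM Journal on Scientific and Statistical Computing}, 5, 1984.

\bibitem{fg} N. Friedman and M. Goldszmidt. Discretizing continuous attributes while learning Bayesian networks. In \emph{International Conference on Machine Learning}, 1996.

\bibitem{gprw} A. Graur, T. Pollner, V. Ramaswamy and S.M. Weinberg. New query lower bounds for submodular function minimization. arXiv:1911.06889, 2019.

\bibitem{hcsm} X. He, K. Cai, W. Song and Z. Mei. Dynamic programming for sequential deterministic quantization of discrete memoryless channels. arXiv:1901.01659, 2019.

\bibitem{ky} B.M. Kurkoski and H. Yagi. Quantization of binary-input discrete memoryless channels. \emph{IEEE Transactions on Information Theory}, 60, 2014.

\bibitem{lmp} E. Laber, M. Molinaro and F. Mello Pereira. Binary partitions with approximate minimum impurity. In \emph{International Conference on Machine Learning}, 2018.

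\bibitem{lm} A. Lapidoth and S.M. Moser. Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels. \emph{IEEE Transactions on Information Theory}, 49, 2003.

\bibitem{slast} T. Sandholm, K. Larson, M. Andersson, O. Shehory and F. Tohm\'e. Coalition structure generation with worst case guarantees. \emph{Artificial Intelligence}, 111, 1999.

\end{thebibliography}

\end{document}
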